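# Limits of the Variational Master Field – A Sharp Lipschitz Threshold for Nonlinear Changes of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large-$N$ matrix model can be approximated variationally by changing variables and treating the new matrices as free. It is shown that, for classical models with confining polynomial actions, the reliability of this method has a sharp threshold at Lipschitz constant $N^2$, measured on typical configurations of bounded free matrices. Transformations with Lipschitz constant $o(N^2)$, which include all $N$-independent polynomial ones, admit no general error bound even for two matrices. For any $L,\epsilon>0$, a single-trace two-matrix action of high degree is constructed for which the Gaussian trial state is optimal to within $\epsilon N^2$, while the exact free energy is lower by $LN^2$. Finitely many bounded correlators of its exact solution can be made to approximate those of any prescribed pair of matrices. Above the threshold, volume-preserving transformations of Gaussian matrices, not required to be $U(N)$ covariant, give the free energy of every confining model up to $o(N^2)$.

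## I. Introduction

At large $N$ the invariant observables of a matrix model are expected to be determined by a single configuration, the master field. It can rarely be found exactly. Engelhardt and Levit, Ref. [1], proposed to approximate it by substituting $M=\Phi(B)$ and treating the matrices $B_i$ as free random variables, with the variational bound on the free energy deciding between candidates. They used linear $\Phi$. The results were good for most of their models and poor for some, and they suggested that nonlinear transformations might repair the failures.

Later work supports this suggestion in part. Ref. [2] developed a variational principle based on nonlinear transformations of semicircular variables, and considered it plausible that every distribution can be reached in this way. Exact transformations have been constructed for actions close to the Gaussian one and for classes of convex actions, Refs. [3,4], most recently with an expansion in $1/N^2$, Ref. [5]. Outside the convex regime, two definitions of free entropy are now known to differ, Ref. [6]. That result does not bound the error of a variational calculation.

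The present paper shows how far nonlinear transformations can improve the method. If their Lipschitz constant is $o(N^2)$, there are confining two-matrix actions for which they gain practically nothing. The method then returns approximately two free semicircles, although the free energy is wrong by an arbitrarily large multiple of $N^2$ and the true master field is close to one chosen in advance. If the Lipschitz constant may grow faster than $N^2$, and covariance is not demanded, the method gives the large-$N$ free energy of every confining action. The counterexamples have very high degree, and nothing is claimed about the particular models of Ref. [1].

The counterexamples contain a glassy phase, in which each of two sets of matrices acts as frozen disorder for the other. Self-induced disorder was proposed in Ref. [7]. It was studied for matrices in Ref. [8], where the glass relies on entries $\pm1$ and the rotation-invariant version remains liquid. The splitting of a spin glass into many clusters is treated in Ref. [9], and the chain argument below adapts the overlap gap method, Ref. [10]. The idea of steering a long word by small changes of its letters comes from Ref. [11]. The positive result uses random coding, in the spirit of Ref. [12].

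Section II states the two theorems and proves the positive one. Section III constructs the examples. The appendices contain standard estimates and the proofs of three lemmas.

## II. Variational Method with Nonlinear Transformations

### A. The Variational Principle

Write $\operatorname{tr}=\operatorname{Tr}/N$. For finite arrays of $N\times N$ matrices, $\langle y,y'\rangle$ is the average over $a$ of $\operatorname{tr}y_a^*y'_a$. The associated norm is $\|y\|$, and $\|y\|_\infty$ is the largest operator norm of an entry. The letters $c,C$ denote positive constants independent of $N$.

An *action* is $S=\operatorname{tr}P(M_1,\dots,M_D)$, where the $M_i$ are hermitian and $P$ is a self-adjoint polynomial with $N$-independent complex coefficients. It is *confining* if $P$ has degree $2j$ and $S\ge c\sum_i\operatorname{tr}M_i^{2j}-C$. The free energy and Gibbs measure are given by $e^{-F}=\int e^{-N^2S}dM$ and $d\mu=e^{F-N^2S}dM$.

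Let $B=(B_1,\dots,B_D)$ follow a free matrix model, meaning that its weight $e^{F_0-N^2S_0}$ depends only on eigenvalues. Let $\Phi$ be a diffeomorphism with Jacobian $J$. The distribution $\nu$ of $\Phi(B)$ is called a *trial state*. The variational free energy of Ref. [1] is

$$F[\nu]=F_0+N^2\big\langle S\circ\Phi-N^{-2}\ln J-S_0\big\rangle_{S_0}=F+H(\nu|\mu), \tag{1}$$

where $H$ is relative entropy. The last expression serves as the definition if individual terms diverge. For any two probability measures and any event $\mathcal H$,

$$H(\nu|\mu)\ge\nu(\mathcal H)\ln\frac1{\mu(\mathcal H)}-\ln2. \tag{2}$$

Both $S_0$ and $\Phi$ may depend on $N$. A sequence of trial states has *Lipschitz bound* $\Lambda_N$ if, on sets of probability tending to one, $\|B\|_\infty$ is bounded independently of $N$ and $\Phi$ is $\Lambda_N$-Lipschitz for $\|\cdot\|$. For bounded $B$, transformations given by fixed polynomials in the matrices and their normalized traces have $\Lambda_N=O(1)$.

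### B. The Threshold

Let $\gamma$ and $F_G$ be the Gibbs measure and free energy of $S_G=\frac12\operatorname{tr}(M_1^2+M_2^2)$. A *bounded correlator* is a function $O(M)=\operatorname{tr}[\phi_1(M_{i_1})\cdots\phi_l(M_{i_l})]$, where the $\phi$'s are continuous and vanish at infinity.

**Theorem 1.** *Fix $L,\epsilon>0$, a pair $A$ of hermitian matrices of any size, and finitely many bounded correlators $O$. There is a confining action $S(M_1,M_2)$ with the following properties.*

*(i) For all large $N$, one has $F\le F_G-LN^2$ and $|\langle O\rangle_S-O(A)|\le\epsilon$ for each $O$.*

*(ii) For all large $N$, one has $F[\gamma]\le F_G+\epsilon N^2$.*

*(iii) Every sequence of trial states with Lipschitz bound $o(N^2)$ satisfies, for all large $N$,*

$$F[\nu]\ge F_G+\tfrac12H(\nu|\gamma)-\epsilon N^2.$$

Any such trial state that does at least as well as $\gamma$ therefore has $H(\nu|\gamma)\le4\epsilon N^2$. By Talagrand's inequality [13], it can be coupled to a Gaussian pair $G$ with $\mathbb E\sum_i\operatorname{tr}(M_i-G_i)^2\le8\epsilon$. Thus the variational master field is nearly semicircular, whatever $A$ is.

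**Theorem 2.** *Let $S$ be a confining action in $D$ matrices, and let $\Lambda_N/N^2\to\infty$. There are trial states with Lipschitz bound $\Lambda_N$, Gaussian $S_0$ and $J=1$ such that $F[\nu]=F+o(N^2)$. The maps $\Phi$ depend on $N$ and need not commute with unitary conjugation.*

### C. Trial States Below the Threshold

**Lemma 1.** *Fix $\delta>0$. For each $N$, let $\mathcal C_1,\mathcal C_2,\dots$ be finitely many Borel sets at mutual distance at least $\delta$. If $\nu$ has Lipschitz bound $o(N^2)$, then $e^{o(N^2)}$ of these sets carry all but $o(1)$ of the mass $\nu(\bigcup_i\mathcal C_i)$.*

*Proof.* By Kirszbraun's theorem, $\Phi$ may be replaced by a globally $\Lambda_N$-Lipschitz map, at the cost of probability $o(1)$. Discard the event that $B$ exceeds its norm bound, and round the eigenvalues to multiples of $N^{-2}$. This moves $\Phi(B)$ by $o(1)$ and leaves $e^{O(N\ln N)}$ possible spectra. For each of them, $\Phi(B)$ is a $C\Lambda_N$-Lipschitz function of $D$ independent Haar unitaries.

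Put
$$\varphi_i=\sin\Big[\frac\pi2\big(1-2\operatorname{dist}(\cdot,\mathcal C_i)/\delta\big)_+\Big],\qquad \varphi_0=\Big(1-\sum_{i\ge1}\varphi_i^2\Big)^{1/2}.$$
These functions are $\pi/\delta$-Lipschitz, and at most two are nonzero at any point. Fix the spectra and let $p_i=\mathbb E\,\varphi_i^2(\Phi(B))$. Summing the logarithmic Sobolev inequality (A2) over $i$ gives
$$-\sum_ip_i\ln p_i\le H_N:=\ln2+C\Lambda_N^2/(\delta N)^2=o(N^2).$$
The indices with $p_i<e^{-N\sqrt{H_N}}$ thus have total weight at most $\sqrt{H_N}/N=o(1)$. Collect the other indices, for all rounded spectra, in a set $I$. Then $|I|=e^{o(N^2)}$.

The function $\sum_{i\ge1,\,i\notin I}\varphi_i^2$ is $C/\delta$-Lipschitz, so its mean is still $o(1)$ when the rounding is undone. It equals one on every omitted set. ∎

### D. Trial States Above the Threshold

To prove Theorem 2, a Gaussian distribution is cut into small cells, which are then translated into a region of low action. Let $d=DN^2$, and let $\mathcal V(s)$ be the Lebesgue volume of a ball of radius $s$.

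One has $e^{-F}=N^2\int e^{-N^2E}\operatorname{vol}\{S\le E\}\,dE$. The set $\{S\le E\}$ is empty for $E<-C$ and lies in a ball of radius $C(1+|E|)^{1/2}$. Also $e^{-F}\ge e^{-CN^2}\mathcal V(1)$, because most of the unit ball has bounded operator norm. A bounded range of $E$ therefore carries half of the integral. Hence, for some bounded $E=E_N$, the set $T=\{S\le E\}$ satisfies

$$N^2E-\ln\operatorname{vol}T\le F+O(\ln N). \tag{3}$$

Define $\varrho$ by $\mathcal V(\varrho)=N^{-2}\operatorname{vol}T$. It lies between two positive constants. Choose $\eta\to0$ with $\eta\ge N^{-1/2}$ and $\eta\Lambda_N/N^2\to\infty$. Let $B$ be an isotropic Gaussian tuple with $\mathbb E\|B\|^2=(\varrho-3\eta)^2$. Since Gaussians maximize entropy at fixed second moment, its entropy is at least

$$\ln\mathcal V(\varrho-3\eta)=\ln\operatorname{vol}T-o(N^2). \tag{4}$$

Independently choose $\lceil N(\varrho/\eta)^d\rceil$ uniform points $z_i$ in the ball of radius $\varrho$, and equally many uniform points $x_i$ in $T$. Let $r_1\le r_2$ be the two smallest distances from $B$ to the $z_i$, and let $z_*$ be the nearest point, with partner $x_*$. The following statements hold with probability $1-o(1)$.

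1. $\|B\|\le\varrho-2\eta$ and $\|B\|_\infty\le C$.
2. $\eta/2\le r_2\le\eta$. The expected numbers of points within these two distances are about $N2^{-d}$ and $N$.
3. $\|B-z_*\|_\infty\le C\eta$ and $r_2-r_1\ge C_1/\Lambda_N$, for any fixed $C_1$. Indeed, given $B$ and $r_2$, the vector $B-z_*$ is uniform in the ball of radius $r_2$. The second inequality therefore fails with probability at most $2dC_1/(\eta\Lambda_N)$.
4. The point $x_*+B-z_*$ is farther than $\eta$ from every other $x_i$. A union bound gives failure probability at most $2/N$.

Fix the $z_i$ and $x_i$ so that these statements hold for $B$ in a compact set $\Omega$ of probability $1-o(1)$. On $\Omega$ define $\Phi(B)=x_*+B-z_*$. By statement 3, points of $\Omega$ with different nearest centers are at least $C_1/\Lambda_N$ apart. The translations are bounded, so $\Phi$ is $\Lambda_N$-Lipschitz on $\Omega$ if $C_1$ is large.

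The convex hulls of the pieces of $\Omega$ lie in distinct open Voronoi cells of the $z_i$. Their translates lie in distinct open Voronoi cells of the $x_i$. All lie in a convex domain $\mathcal D=\{\sum_i\operatorname{tr}M_i^{2j}<C\}$.

Finitely many disjoint compact convex subsets of $\mathcal D$ can be carried onto disjoint translates in $\mathcal D$ by a volume-preserving diffeomorphism supported in $\mathcal D$. To see this, thicken them slightly and apply the disc theorem. Then correct the Jacobian on their connected complement by Moser's lemma [14]. Extend $\Phi$ in this way.

Hölder's inequality gives $S(\Phi(B))\le E+C\eta$ on $\Omega$. The complement contributes $o(1)$ to the mean action, because $S$ is bounded on $\mathcal D$ and $\Phi$ is the identity outside $\mathcal D$. Since $\Phi$ preserves entropy, (3) and (4) give $F[\nu]\le F+o(N^2)$. The opposite inequality follows from (1). ∎

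## III. Examples

### A. Three Ingredients

In Sections III.A and III.B, constants are absolute unless they carry a subscript. Haar measure is denoted by $\lambda$, and $v(s)$ is the measure of a ball of radius $s$ in $U(N)^n$.

Call $X\in U(N)^n$ *$(\eta,s)$-irreducible* if no projection $f$ with $\eta\le\operatorname{tr}f\le1-\eta$ has $\|[X,f]\|\le s$.

**Lemma 2.** *Let $n\ge2$ and $0<\eta,s\le1/2$. Outside a set of measure $(Cs^{\eta/2})^{nN^2}$, every $X$ is $(\eta,s)$-irreducible. For such $X$ and every matrix $0\le y\le1$,*

$$\|y-\operatorname{tr}y\|^2\le\eta+s^{-2}\|[X,y]\|. \tag{5}$$

The next lemma produces many nearly independent Haar unitaries from few. Its error bound holds for every $X$, so it applies to exponentially rare events. This is what makes $L$ arbitrary in Theorem 1.

**Lemma 3.** *For every integer $R'\ge1$ and $\epsilon_0>0$ there is $\Lambda_0$ with the following property. For all large $n$ there is a $\Lambda_0$-Lipschitz map $W:U(N)^n\to U(N)^{R'n}$ whose coordinates are $N$-independent words. There is also a randomized rule $X\mapsto\omega$ such that $\omega$ is Haar distributed when $X$ is, and*
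$$\mathbb E\big[\|\omega-W(X)\|^2\,\big|\,X\big]\le\epsilon_0^2\quad\text{for every }X.$$

The last lemma supplies a unitary which varies rapidly with $X$, except along conjugation orbits. Operators on $\mathbb C^{3n}\otimes\mathbb C^N$ are measured with their normalized trace $\tau$ and the norm $\|\Xi\|_\tau^2=\tau(\Xi^*\Xi)$.

**Lemma 4.** *For every integer $p\ge1$ there are arbitrarily large $n$ and maps $Q:U(N)^n\to U(3nN)$, whose blocks are $N$-independent multiples of words, such that:*

*(a) $\|Q(X)-Q(Y)\|_\tau\le\sqrt p\,\|X-Y\|$.*

*(b) For all $X,Y$ there is an $N\times N$ contraction $\Theta$ with*
$$\|\Theta Y-X\Theta\|\le C/\sqrt p,\qquad\|\Theta\|\ge|\tau(Q(X)^*Q(Y))|-C/\sqrt p.$$

### B. A Model of Many Unitary Matrices

Parameters are chosen in the following order:

1. A small absolute constant $\theta$, with $m=\lceil1/\theta\rceil$ and $\epsilon_0=\theta/100$.
2. A large integer $R$, with $\Sigma=\theta^{3/2}R$. Lemma 3 with $R'=6R$ then fixes $\Lambda_0$.
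3. A large integer $p$, with $r=\theta/(10\sqrt p)$, $\rho=e^{2\Sigma}r$ and $\eta=(\ln p)^{-3/4}$.
4. A large $n\ge p$ allowed by Lemmas 3 and 4.

Finally $N\to\infty$.

Arrange $\omega\in U(N)^{6Rn}$ in two $3n\times R$ arrays $s,t$. For an operator $\Xi$ on $\mathbb C^{3n}\otimes\mathbb C^N$, put
$$h(\Xi;\omega)=\operatorname{Re}\langle t,\Xi s\rangle.$$
This function is real-linear in $\Xi$ and $2\|\Xi\|_\infty$-Lipschitz in $\omega$. For $(X^1,X^2)\in U(N)^{2n}$, define
$$h_1=h(Q(X^1);W(X^2)),\qquad h_2=h(Q(X^2);W(X^1)),$$
and let $\mathcal K(x)=\{h_1\ge x,\ h_2\ge x\}$. Both $h_\alpha$ are linear combinations of traces of words. Each tuple supplies the couplings seen by the other.

**Proposition.** *Put $b=5\Sigma$, which can be made arbitrarily large. For all large $N$:*

*(a) $\lambda(\mathcal K(2\theta))\ge e^{-bnN^2}$.*

*(b) $\mathcal K(\theta)$ is covered by finitely many conjugation-invariant Borel sets $\mathcal C_0,\mathcal C_1,\dots$, each of measure at most $e^{-10bnN^2}$. The sets other than $\mathcal C_0$ are at mutual distance at least $r/2$.*

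*Proof.* **Step 1: a tail estimate.** Suppose that

$$\|\Xi\|_\infty\le2,\qquad\|\Xi\|_\tau^2\le3\theta. \tag{6}$$

For Haar $\omega$ one has $\mathbb E\|\Xi s\|^2=\|\Xi\|_\tau^2$. By the concentration bound (A3), $\|\Xi s\|\le2\sqrt\theta$ except with probability $e^{-c\theta RnN^2}$. For such $s$, the function $h$ has mean zero and Lipschitz constant $2\sqrt\theta$ in $t$. A second use of (A3) gives, for small $\theta$,

$$\mathbb P\big(h(\Xi;\omega)\ge\theta/8\big)\le2e^{-c\theta RnN^2}\le e^{-100\Sigma nN^2}. \tag{7}$$

For every $X$, Lemma 3 gives $\|\omega-W(X)\|\le2\epsilon_0$ with conditional probability at least $3/4$. Therefore

$$\lambda\{X:\ h(\Xi;W(X))\ge\theta/4\}\le2e^{-100\Sigma nN^2}. \tag{8}$$

**Step 2: overlaps.** In this proof, irreducible means $(\eta,p^{-1/5})$-irreducible. Since $\eta\ln p\to\infty$, the other tuples have measure at most $e^{-100\Sigma nN^2}$ for large $p$. Define the overlap and the orbit distance by
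$$q(X,Y)=\max_U|\tau(Q(X)^*Q(UYU^*))|,\qquad d(X,Y)=\min_U\|X-UYU^*\|.$$
The overlap is symmetric and $\sqrt p$-Lipschitz in each variable with respect to $d$. For irreducible $X$ it will be shown that

$$q(X,Y)\ge\theta\quad\Longrightarrow\quad d(X,Y)\le C_\theta\sqrt\eta, \tag{9}$$

$$\{Y:q(X,Y)\ge\theta\}\ \text{is covered by }e^{C_\theta nN^2}\text{ balls of radius }r/3. \tag{10}$$

Apply Lemma 4(b) to a maximizing conjugate of $Y$. After a further conjugation of $Y$ by the polar part of $\Theta$, one may take $\Theta\ge0$. Unitarity gives $\|\Theta X-Y\Theta\|=\|\Theta Y-X\Theta\|$. With $\Delta=Y-X$, both
$$\Theta\Delta+\Delta\Theta=(\Theta Y-X\Theta)-(\Theta X-Y\Theta)$$
and
$$[\Theta^2,X]=\Theta(\Theta X-Y\Theta)+(\Theta Y-X\Theta)\Theta$$
therefore have norm at most $C/\sqrt p$.

By (5), the eigenvalues of $\Theta^2$ have variance at most $2\eta$, while their mean is at least $\theta^2/2$. The spectral projection $e$ of $\Theta$ for $[0,\theta/2]$ thus has $\operatorname{tr}e\le C_\theta\eta$. In an eigenbasis of $\Theta$, the bound on $\Theta\Delta+\Delta\Theta$ gives
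$$\|\Delta-e\Delta e\|\le C/(\theta\sqrt p).$$
Since $\|e\Delta e\|\le2\sqrt{\operatorname{tr}e}$, this proves (9).

For (10), specify the following data to accuracy $r/100$. The array $\Delta-e\Delta e$ requires $(C/\theta^2)^{2nN^2}$ choices. The conjugating unitary and an eigenbasis of $e$, both in operator norm, require $(C/r)^{2N^2}$ choices. The corner $e\Delta e$ in that basis requires $(C/r)^{C_\theta\eta^2nN^2}$ choices. The last two factors together are at most $e^{nN^2}$, because $n\ge p$ and $\eta^2\ln p\to0$.

**Step 3: proof of (a).** Let $Z\in U(N)^n$ and $\omega$ be independent and Haar distributed. With probability $1-o(1)$, at least half of the ball of radius $\rho$ about $Z$ is irreducible. By (10) and (A1), for large $R$ one can successively select $\lceil e^{\Sigma nN^2}\rceil$ irreducible points $Y_i$ in this ball with pairwise overlaps below $\theta$.

Then $\|Q(Y_i)-Q(Y_j)\|_\tau\ge1$ for $i\ne j$. By (A3), the vectors $y_i=Q(Y_i)s$ satisfy $\|y_i-y_j\|\ge1/2$, except with probability $e^{-cRnN^2}$ for each pair. For small $\theta$, this holds for all pairs with probability $1-o(1)$. Fix such an $s$.

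Let $\Gamma$ be a $3n\times R$ array of matrices with independent complex Gaussian entries of variance $1/N$. The variable $\operatorname{Re}\langle\Gamma,y\rangle$ has variance $\|y\|^2/(6RnN^2)$. Sudakov's inequality [15] states that $k$ centered jointly Gaussian variables at mutual $L^2$ distance at least $\sigma$ have expected maximum at least $c\sigma\sqrt{\ln k}$. Hence
$$\mathbb E\max_i\operatorname{Re}\langle\Gamma,y_i\rangle\ge c\sqrt{\Sigma/R}=c\theta^{3/4}.$$

To pass to Haar matrices, use the comparison of Marcus and Pisier [15]. Write $\Gamma_a=t_a|\Gamma_a|$, where the $t_a$ are Haar and independent of the $|\Gamma_a|$. An array of contractions is a convex combination of arrays of unitaries. Convexity and Haar invariance therefore give
$$\mathbb E\max_i\operatorname{Re}\langle\Gamma,y_i\rangle\le\mathbb E\|\Gamma\|_\infty\cdot\mathbb E\max_i\operatorname{Re}\langle t,y_i\rangle.$$
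Since $\mathbb E\|\Gamma\|_\infty\to2$, the last expectation exceeds $4\theta$ for small $\theta$. By (A3), with probability $1-o(1)$ some $i$ has $h(Q(Y_i);\omega)\ge3\theta$.

If $\|X-Y_i\|\le r$, then $Q(Y_i)-Q(X)$ satisfies (6). Apply (7), Markov's inequality, and a union bound over $i$. With probability $1-o(1)$, for every $i$, the value of $h$ drops by less than $\theta/8$ on at least half of the $r$-ball about $Y_i$. Thus the $2\rho$-ball about $Z$ contains a set of measure $v(r)/2$ on which $h(Q(X);\omega)\ge5\theta/2$.

Now take independent Haar tuples $Z^1,Z^2$, and generate $\omega^\alpha$ from $Z^\alpha$ by Lemma 3. Choose $X^\alpha$ uniformly in the $2\rho$-ball about $Z^\alpha$. Then $(X^1,X^2)$ is Haar distributed.

With probability at least $1/2$, the preceding conclusion holds for both $(Z^1,\omega^2)$ and $(Z^2,\omega^1)$, and also $\|\omega^\alpha-W(Z^\alpha)\|\le10\epsilon_0$ for both $\alpha$. For large $p$ one has $2\Lambda_0\rho\le\epsilon_0$. Replacing $\omega^\alpha$ by $W(X^\alpha)$ then changes $h$ by at most $22\epsilon_0<\theta/2$. Consequently
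$$\lambda(\mathcal K(2\theta))\ge\frac12\Big(\frac{v(r)}{2v(2\rho)}\Big)^2\ge e^{-5\Sigma nN^2}.$$

**Step 4: exceptional configurations.** Fix a maximal $r$-separated set $\mathcal N$ of irreducible tuples. For irreducible $X$, let $\hat X$ be a nearest point of $\mathcal N$. Fix also an $\epsilon_0$-net of $U(N)$ in operator norm, with at most $(C/\theta)^{N^2}$ points.

A *ladder* consists of $Y_1,\dots,Y_m\in\mathcal N$ and unitaries $U_1,\dots,U_m$ from the net, such that
$$\theta\le\max_{j<i}q(Y_i,Y_j)\le2\theta\qquad(2\le i\le m).$$
Its operator is $\Xi=m^{-1}\sum_iQ(U_i^*Y_iU_i)$. This satisfies (6), since $\|\Xi\|_\tau^2\le1/m+2\theta$. By (10), there are at most $e^{C_\theta nN^2}\le e^{\Sigma nN^2}$ ladders with a given $Y_1$.

Call $(X^1,X^2)$ *exceptional* if one of the following holds, as written or with the two sides exchanged:

- $X^1$ is not irreducible.
- $h(Q(X^1)-Q(\hat X^1);W(X^2))\ge\theta/4$.
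- Some ladder with $Y_1=\hat X^1$ has $h(\Xi;W(X^2))\ge\theta/4$.

Condition on $X^1$ and apply (8) to $X^2$. The exceptional configurations have measure at most $e^{-50\Sigma nN^2}$.

**Step 5: proof of (b).** Link two nonexceptional points of $\mathcal K(\theta)$ if their orbit distance is at most $r$ on each side. Consider any chain $(X_l^1,X_l^2)$, $l=0,1,\dots$, of linked points.

On side $\alpha$, mark the time $l$ if $q(\hat X_l^\alpha,\hat X_{l'}^\alpha)\le2\theta$ for every earlier time $l'$ marked on that side. In particular, time zero is marked.

Each $\hat X_l^\alpha$ has overlap greater than $2\theta$ with a point marked at or before time $l$. One step changes overlaps by at most $3r\sqrt p<\theta$. Hence, for $l\ge1$, the point $\hat X_l^\alpha$ has overlap at least $\theta$ with a point marked strictly earlier. As long as neither side has more than $m$ marks, (9) gives

$$d(X_l^\alpha,X_0^\alpha)\le\zeta:=mC_\theta\sqrt\eta+2r. \tag{11}$$

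Here $\zeta\to0$ as $p\to\infty$.

Suppose that some side acquires $m$ marks. By symmetry, let side 1 do so no later than side 2, at times $l_1,\dots,l_m$. Put $Y_i=\hat X^1_{l_i}$. By (11) on side 2, there are $U_i$ in the net with
$$\|W(X^2_{l_i})-U_iW(X^2_0)U_i^*\|\le\Lambda_0\zeta+2\epsilon_0\le3\epsilon_0.$$
The chain points are nonexceptional and lie in $\mathcal K(\theta)$, so $h(Q(Y_i);W(X^2_{l_i}))\ge3\theta/4$. It follows that
$$h(Q(U_i^*Y_iU_i);W(X_0^2))\ge3\theta/4-6\epsilon_0>\theta/4.$$
The $Y_i$ and $U_i$ form a ladder. Averaging over $i$ shows that the initial point is exceptional, a contradiction.

Thus (11) holds along every chain. For each connected component of the link relation, take all its conjugates and form the closure. The resulting sets $\mathcal C_1,\mathcal C_2,\dots$ are $r/2$-separated, and hence finite in number. Each confines $X^1$ to the $\zeta$-neighborhood of one orbit. Its measure is therefore at most $(C/\zeta)^{N^2}(C\zeta)^{nN^2}\le e^{-50\Sigma nN^2}$ for large $p$. The remainder $\mathcal C_0$ of $\mathcal K(\theta)$ consists of exceptional points. ∎

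### C. Models of Two Hermitian Matrices

To prove Theorem 1, the unitary model is placed in a small corner of two hermitian matrices. The remaining entries imitate $A$. Assume $\epsilon\le1$.

Let $\mathcal A$ be the algebra generated by the Cayley transforms $c_j=(M_j-\mathrm i)(M_j+\mathrm i)^{-1}$ and their adjoints. It is completed in operator norm, uniformly over pairs of all sizes. Its elements are uniformly continuous functions of $M$ for $\|\cdot\|$, uniformly in $N$. Each bounded correlator is the trace of an element of $\mathcal A$.

The *law* of $M$ is the functional $a\mapsto\operatorname{tr}a(M)$ on $\mathcal A$. The closure of the set of laws under pointwise convergence is compact and metrizable. Fix a metric on it.

**Step 1: the corner.** Let $\kappa>0$ be small. Let $k$ be the least integer with $(k-1)(k-2)\ge4n$ and $k\ge 3$, so that $k^2\le10n$. Put $N'=\lfloor\kappa N/k\rfloor$.

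Let $e_1,\dots,e_k$ be the spectral projections of $M_1$ for the first $k$ consecutive groups of $N'$ eigenvalues. For $i<j$ write $G_{ij}=e_iM_2e_j=v_{ij}|G_{ij}|$. The operators
$$u_{ij}=v_{1i}v_{ij}v_{1j}^*\qquad(1<i<j\le k)$$
are unitary on the range of $e_1$. Any measurable choice is made in degenerate cases. A fixed selection of $2n$ of them defines $u(M)\in U(N')^{2n}$, up to conjugation.

Let $M^\circ$ be the pair $M$ with the blocks $G_{ij}$ and their adjoints removed. Under $\gamma$, in an eigenbasis of $M_1$, the $v_{ij}$ are independent Haar unitaries. They, the $|G_{ij}|$, and $M^\circ$ are mutually independent. In particular, $u(M)$ is Haar distributed.

**Step 2: the region to be favored.** Let $A_N$ be a direct sum of copies of $A$, padded with a bounded number of zeros. Let $\gamma'$ be the distribution of $A_N+\kappa G$, where $G$ has distribution $\gamma$. With $\gamma'$-probability $1-o(1)$:

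- $\|M^\circ-A_N\|\le C_A\sqrt\kappa$ and $\|M^\circ\|_\infty\le C_A$.
- The spectral distribution of $M_1$ is within Lévy distance $o(1)$ of a fixed measure without atoms. This measure is a free convolution with a semicircle [16].

These conditions involve only $M^\circ$. Since $H(\gamma'|\gamma)=O(N^2)$, inequality (2) shows that their $\gamma$-probability is at least $2e^{-L_0N^2}$ for large $N$. Here $L_0$ depends only on $A$ and $\kappa$.

Require in addition that $\|G_{ij}\|_\infty\le3\sqrt{N'/N}$, and that the singular values of each block follow their quarter-circle distribution up to $o(1)$. These conditions have probability $1-o(1)$. Finally require $u(M)\in\mathcal K(2\theta)$, and call the resulting set $\mathcal G$.

On $\mathcal G$ one has $\|M-A_N\|\le C_A\sqrt\kappa$. First fix $\kappa$ so small that this implies $|O(M)-O(A)|\le\epsilon/4$ for large $N$. Then choose $b$ in the Proposition so large that
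$$w:=bn\kappa^2/k^2\ge b\kappa^2/10\ge L+L_0+2.$$
By independence,

$$\gamma(\mathcal G)\ge e^{-(w+L_0)N^2},\qquad\gamma\{u(M)\in\mathcal C_i\}\le e^{-9wN^2}\quad(i\ge0). \tag{12}$$

There is also a constant $K\ge3$ with $\|M\|_\infty\le K$ on $\mathcal G$.

**Step 3: recognizing the region by traces.** Put $\bar M_j=\phi(M_j)\in\mathcal A$, where $\phi$ is continuous, compactly supported, bounded by $3K$, and equal to the identity on $[-3K,3K]$. Let $\mathcal L$ be the compact set of limit points, as $N\to\infty$, of laws of pairs in $\mathcal G$. Call a sequence of pairs of growing size *admissible* if its laws converge to a point of $\mathcal L$ and $\|M-\bar M\|\to0$.

Along admissible sequences, $e_i$ and $v_{ij}$ can be approximated in $\|\cdot\|$, to any fixed accuracy, by elements of $\mathcal A$ that do not depend on the sequence. For $e_i$ this holds because the limiting spectral distribution of $M_1$ is fixed and has no atoms. It then holds for $G_{ij}$, which differs by $o(1)$ from $e_i\bar M_2e_j$. It also holds for $f_\sigma(G_{ij})$, where $f_\sigma(G)=G(\sigma^2+G^*G)^{-1/2}$ is $1/\sigma$-Lipschitz. Finally,
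$$\|v_{ij}-f_\sigma(G_{ij})\|^2\le N'/N-\|f_\sigma(G_{ij})\|^2.$$
The limit of the right side depends only on the limiting law. It can therefore be computed from the quarter-circle distribution, and it vanishes as $\sigma\to0$.

There are two consequences. First, the limits of $h_\alpha(u(M))$ depend only on the limiting law, so they are at least $2\theta$. Second, if two admissible sequences satisfy $\|M-M'\|\to0$, their $e_1$ and $u_{ij}$ differ by $o(1)$. A unitary within $o(1)$ of the identity then carries one range of $e_1$ to the other, so $d(u(M),u(M'))\to0$.

By compactness, there is $\delta>0$ such that, for large $N$, the set
$$\mathcal T=\{M:\ \operatorname{dist}(\operatorname{law}M,\mathcal L)\le\delta,\ \|M-\bar M\|\le\delta\}$$
has the following properties:

- On $\mathcal T$, one has $u(M)\in\mathcal K(\theta)$ and $|O(M)-O(A)|\le\epsilon/2$.
- The sets $\mathcal T_i=\mathcal T\cap\{u(M)\in\mathcal C_i\}$, $i\ge1$, are at mutual distance at least $\delta$.

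Otherwise counterexamples with $\delta\to0$ and $N\to\infty$ would contain admissible subsequences contradicting the preceding statements.

**Step 4: reduction to a single trace.** By the Stone–Weierstrass theorem, some real polynomial in finitely many traces $\operatorname{tr}a_l$, with $a_l\in\mathcal A$ and $0\le a_l\le1$, is at least one within distance $\delta/2$ of $\mathcal L$ and at most zero beyond distance $\delta$. Define
$$\mathsf E(y)=\tfrac12y+\tfrac18\sum_{j=1,2}(c_jyc_j^*+c_j^*yc_j).$$
This operator has spectrum in $[0,1]$, and $\langle y,(1-\mathsf E)y\rangle=\frac14\|[c,y]\|^2$. Hence $y_l=\mathsf E^i(a_l)\in\mathcal A$ satisfies
$$0\le y_l\le1,\qquad\operatorname{tr}y_l=\operatorname{tr}a_l,\qquad\|[c,y_l]\|^2\le2/i.$$

Under the Cayley transform, Haar measure corresponds to the weight $\det(1+M^2)^{-N}$. Comparing weights and normalizations shows that, under $\gamma$, the pair $c$ has density at most $e^{CN^2}$ with respect to Haar measure. Apply Lemma 2 to $c$, choosing $\eta$ small, then $s$ small, then $i$ large. Outside a set $\mathcal R$ with
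$$\gamma(\mathcal R)\le e^{-9wN^2},$$
each $y_l$ is then as close as desired to the scalar $\operatorname{tr}a_l$.

Substitute the $y_l$ for the traces in the polynomial, take the hermitian part, and clip its spectrum to $[0,1]$. This gives $a\in\mathcal A$ with $0\le a\le1$. Put $\beta=4w$. With sufficient accuracy, outside $\mathcal R$ and for large $N$,

$$\beta\operatorname{tr}a\ge\beta-\epsilon/4\ \text{ on }\mathcal G,\qquad\beta\operatorname{tr}a\le\epsilon/4\ \text{ if }\operatorname{dist}(\operatorname{law}M,\mathcal L)>\delta. \tag{13}$$

**Step 5: the polynomial action.** Choose a self-adjoint polynomial $P$ with $\beta\|P(M)-a(M)\|_\infty\le\epsilon/16$ whenever $\|M\|_\infty\le3K$. Let $l=\max(2,\deg P)$ and
$$t(M)=\sum_i\operatorname{tr}\big[|M_i|^l\,1(|M_i|>3K)\big].$$
Compare $M$ with $\bar M$. Hölder's inequality and the uniform continuity of $a$ give
$$\beta|\operatorname{tr}P(M)-\operatorname{tr}a(M)|\le\epsilon/8+Ct(M).$$
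Moreover, $t(M)\ge c$ whenever $\|M-\bar M\|>\delta$.

For large $j$, with $2j>l$, the function $V=\sum_i\operatorname{tr}(M_i/2K)^{2j}$ is everywhere at least $(C+\beta/c)t$. It is at most $\epsilon/8$ when $\|M\|_\infty\le K$. Define
$$S=S_G-\beta\operatorname{tr}P+V.$$
This is a confining action. By (13),

$$S\ge S_G-\beta\,1_{\mathcal T\cup\mathcal R}-\epsilon/2\quad\text{everywhere}, \tag{14}$$

$$S\le S_G-\beta\,1_{\mathcal G\setminus\mathcal R}+\epsilon/2\quad\text{if }\|M\|_\infty\le K. \tag{15}$$

**Step 6: exact and variational solutions.** By (12), $\gamma(\mathcal G\setminus\mathcal R)\ge e^{-2wN^2}$. Hence (15) gives
$$F\le F_G-(2w-1)N^2\le F_G-LN^2.$$
By (14),
$$\mu(\mathcal T^c)\le e^{-(2w-2)N^2}\big(1+e^{-5wN^2}\big)\to0.$$
The correlators are bounded and lie within $\epsilon/2$ of $O(A)$ on $\mathcal T$, which proves (i).

Statement (ii) follows from (15), since the region $\|M\|_\infty>3$ contributes $o(1)$ to Gaussian expectations of polynomial traces.

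For (iii), assume $F[\nu]<\infty$ and apply Lemma 1 to the sets $\mathcal T_i$, $i\ge1$. Let $\mathcal H$ be the union of the $e^{o(N^2)}$ selected sets with $\mathcal R$ and $\{u(M)\in\mathcal C_0\}$. Then
$$\gamma(\mathcal H)\le e^{-8wN^2},\qquad\nu(\mathcal T\cup\mathcal R)\le\nu(\mathcal H)+o(1).$$
Since $\beta=4w$, inequality (2) gives $\beta N^2\nu(\mathcal T\cup\mathcal R)\le\frac12H(\nu|\gamma)+o(N^2)$. Together with (14), this yields
$$F[\nu]-F_G=H(\nu|\gamma)+N^2\!\int(S-S_G)\,d\nu\ \ge\ \tfrac12H(\nu|\gamma)-\big(\tfrac\epsilon2+o(1)\big)N^2.$$
Theorem 1 is proved. ∎

## IV. Summary

Nonlinear transformations with Lipschitz bound $o(N^2)$ do not make the free variational method reliable, even for two matrices with a confining single-trace action. The dominant phase can consist of exponentially many separated clusters, of which a trial state reaches only $e^{o(N^2)}$. The entropy lost in entering this phase then outweighs the action gained, and the variational principle selects a different master field. For any Lipschitz bound growing faster than $N^2$, the obstruction disappears.

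It remains open whether the maps in Theorem 2 can be chosen $U(N)$ covariant, and how the worst error below the threshold depends on the degree of the action.

## Appendix A: Estimates for Haar Measure

In operator norm, $U(N)$ has an $s$-net with $(C/s)^{N^2}$ points. The projections of rank $l$ have one with $(C/s)^{2l(N-l)}$ points [17]. For $0<s\le2$,

$$(s/C)^{nN^2}\le v(s)\le(Cs)^{nN^2}. \tag{A1}$$

The lower bound follows from the nets. For the upper bound, the exponential map is a contraction and covers the ball from a Euclidean ball of radius $\pi s/2$. One compares the volume of that ball with the Hilbert–Schmidt volume $(2\pi)^{N(N+1)/2}/\prod_{l<N}l!$ of each factor $U(N)$.

By Ref. [18], an $\ell$-Lipschitz function $f$ on $U(N)^n$ satisfies

$$\mathbb E f^2\ln f^2-\mathbb Ef^2\,\ln\mathbb Ef^2\le\frac C{nN^2}\,\mathbb E|\nabla f|^2, \tag{A2}$$

$$\mathbb P(f\ge\mathbb Ef+s)\le\exp(-cnN^2s^2/\ell^2). \tag{A3}$$

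*Proof of Lemma 2.* The two arguments are of a kind familiar from Ref. [19]. Suppose $\|[X,f]\|\le s$ for a projection of rank $l$ with $\eta\le l/N\le1-\eta$. Replace $f$ by a point of the net, which increases the bound to $3s$. Discard the off-diagonal blocks of $X$ and take unitary polar parts. This places $X$ within $6s$ of $(U(l)\times U(N-l))^n$.

The nets and (A1) bound the measure of all such $X$ by $C^{nN^2}s^{2l(N-l)(n-1)}$. Here $2l(N-l)\ge\eta N^2$ and $n-1\ge n/2$. Summing over $l$ proves the first statement.

For the second, put $f_x=1(y>x)$. In an eigenbasis of $y$, with eigenvalues $y_a$, Cauchy–Schwarz gives
$$\int_0^1\|[X,f_x]\|^2dx=\frac1{nN}\sum_{i,a,b}|(X_i)_{ab}|^2|y_a-y_b|\le\|[X,y]\|.$$
By convexity, $\|y-\operatorname{tr}y\|^2\le\int_0^1\operatorname{tr}f_x\,(1-\operatorname{tr}f_x)\,dx$. The integrand is at most $\eta$ unless $\|[X,f_x]\|>s$. Markov's inequality now gives (5). ∎

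## Appendix B: Many Haar Unitaries from Few

*Proof of Lemma 3.* Choose an integer $a\ge\max(3,\pi^2/\epsilon_0^2)$ and put $p_j=aj$. Choose $j_0$ with $\sum_{j\le j_0}1/p_j\ge2R'$. For large $n$, at least half of the letters $X_i$ can be arranged in disjoint grids of shape $p_1\times\dots\times p_{j_0}$.

Each line parallel to an axis defines a word, the ordered product of its letters. There are at least $R'n$ lines, and $W$ consists of any $R'n$ of their words. Each word has length at most $p_{j_0}$, and each letter occurs in at most $j_0$ words. Thus $W$ is $\sqrt{j_0p_{j_0}}$-Lipschitz.

To generate $\omega$, process the directions in the order $j=j_0,\dots,1$. On each line of direction $j$, let $g_l=X_1\cdots X_l$ be the current partial products. Record $g_{p_j}$ as the output of the line. Then draw a new Haar unitary $V$ and replace every $g_l$ by $g_l'=V^{l/p_j}g_l$, using the principal root.

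If $(g,V)$ is Haar distributed, so is $(g',V)$. The same is then true of $(g',V^{-1}g'_{p_j})$, whose last entry is the recorded output. By induction, the current tuple and all recorded outputs are jointly Haar distributed when $X$ is.

Now fix any $X$. In direction $i$, a letter is replaced by $g_{l-1}^{-1}V^{1/p_i}g_{l-1}X_l$. Its conditional mean is $\mu_iX_l$, where
$$\mu_i=\frac{\sin(\pi/p_i)}{\pi/p_i}\ge1-\frac{\pi^2}{6p_i^2}.$$
The letters of a line of direction $j<i$ lie on different lines of direction $i$, so they are updated independently. The output of that line therefore has mean $\prod_{i>j}\mu_i^{p_j}$ times its original word. Both are unitary, so their mean squared distance is
$$2-2\prod_{i>j}\mu_i^{p_j}\le\frac{\pi^2}3\,p_j\sum_{i>j}p_i^{-2}\le\frac{\pi^2}{3a}\le\epsilon_0^2.\qquad∎$$

## Appendix C: A Matrix-Valued Walk on an Expander

*Proof of Lemma 4.* The matrices $\mathsf a=\begin{pmatrix}1&1\\0&1\end{pmatrix}$ and $\mathsf b=\begin{pmatrix}1&0\\1&1\end{pmatrix}$ generate a free monoid. By Selberg's theorem [20], their Cayley graphs in $G=SL_2(\mathbb F_\ell)$, for prime $\ell$, are expanders. Thus the map
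$$f(z)\mapsto\tfrac13\big[f(z)+f(\mathsf az)+f(\mathsf bz)\big]$$
has norm at most some absolute $\lambda_0<1$ on functions of mean zero.

Put $g_1=\mathsf{ab}$, $g_2=\mathsf{aab}$ and $g_3=\mathsf{bab}$. None is a prefix of another. Hence all products of $3p$ of them are distinct, and they remain distinct in $G$ for large $\ell$. Let $n=|G|$, and index the $X_z$ by $z\in G$.

Work on $\ell^2(G\times\{1,2,3\})\otimes\mathbb C^N$. Let $\mathsf S$ send $(z,i)$ to $(g_iz,i)$, and let $\mathsf F$ be the unitary Fourier transform in $i$. Let $\mathsf U(X)$ act at the site $z$ by
$$\frac1{\sqrt2}\begin{pmatrix}1&X_z\\-X_z^*&1\end{pmatrix}\oplus1.$$
Define $Q(X)=(\mathsf{SFSFS}\,\mathsf U(X))^p$.

Expand $Q$ as a sum over paths. The initial and final sites determine the value of $i$ at each of the $3p$ shifts. Each block of $Q$ therefore contains at most one path, and there are no cross terms in $\tau(Q(X)^*Q(Y))$. This trace can thus be evaluated by keeping only diagonal blocks after each conjugation:
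$$\tau(Q(X)^*Q(Y))=\langle1,T_p\rangle,\qquad T_0=1,\qquad T_{j+1}=\mathsf P\mathsf MT_j.$$
Here the $T_j$ are arrays of contractions indexed by $(z,i)$, and
$$(\mathsf MT)(z,i)=\frac19\sum_{i',i''}T(g_{i''}g_{i'}g_iz,i'').$$
The operator $\mathsf P$ acts on the three entries at each site by
$$(t_1,t_2,t_3)\mapsto\Big(\frac{t_1+X_zt_2Y_z^*}2,\ \frac{X_z^*t_1Y_z+t_2}2,\ t_3\Big).$$

The operator $\mathsf M$ is doubly stochastic. Its average over $i'$ is the expander average above, so it has norm at most $\lambda_0$ on arrays of mean zero. The operator $\mathsf P$ is an orthogonal projection. For a constant array $\Theta$,

$$\|(1-\mathsf P)\Theta\|^2=\tfrac16\|\Theta Y-X\Theta\|^2. \tag{C1}$$

Let $\Theta_j$ be the mean of $T_j$. Then

$$\varepsilon_j:=\|T_j\|^2-\|T_{j+1}\|^2\ge(1-\lambda_0^2)\|T_j-\Theta_j\|^2+\|(1-\mathsf P)\mathsf MT_j\|^2. \tag{C2}$$

Some $j<p$ has $\varepsilon_j\le1/p$. For this $j$, both $\|T_j-\Theta_j\|$ and $\|(1-\mathsf P)\Theta_j\|$ are at most $C/\sqrt p$. Since $\|T_j\|\ge\|T_p\|\ge|\langle1,T_p\rangle|$, equation (C1) proves (b) with $\Theta=\Theta_j$.

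For (a), put $x=1-\operatorname{Re}\langle1,T_p\rangle=\frac12\|Q(X)-Q(Y)\|_\tau^2$. Then $\sum_{j<p}\varepsilon_j=1-\|T_p\|^2\le2x$. Telescoping and using (C1) and (C2) gives
$$x=\operatorname{Re}\sum_{j<p}\big\langle(1-\mathsf P)1,(1-\mathsf P)\mathsf MT_j\big\rangle\le\frac{\|X-Y\|}{\sqrt6}\sqrt{2px}.$$
Thus $2x\le\frac23p\|X-Y\|^2$. ∎
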